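# Least Skewed Rounding for MAX 2SAT and the Limit of Hyperplane Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matuura and Matsui raised the ratio of random hyperplanes for MAX 2SAT from 0.878 to 0.935 by skewing the normal vector towards the vector $v_0$ that represents "true". We ask how much skew a given ratio requires, and whether hyperplanes make the best use of it. We define the skew of an arbitrary rounding scheme as the mutual information between $v_0$ and the partition of the sphere that the scheme draws. Ratios are measured clause by clause against the SDP relaxation, and the dimension tends to infinity.

For ratios up to 0.89 we determine the least skew exactly, and show that an explicit skewed hyperplane attains it. On the other hand, no distribution of hyperplanes reaches 0.939. Other schemes of bounded skew reach every ratio below the Lewin–Livnat–Zwick constant $\beta=0.94016\ldots$, and the least skew for the ratio $\beta-\varepsilon$ is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.

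## 1 Introduction

An instance of MAX 2SAT is a list of weighted clauses with two literals each, and the task is to satisfy as much weight as possible. The best approximation algorithms solve a semidefinite programming (SDP) relaxation, which gives a unit vector for each literal and a unit vector $v_0$ for "true". They then divide the sphere into two parts and declare one part true.

Goemans and Williamson [7] divide the sphere by a uniformly random hyperplane and obtain the ratio $\alpha_{GW}=0.87856\ldots$. Their partition is independent of $v_0$. Feige and Goemans [5] obtain 0.931 by first rotating each vector according to its angle with $v_0$, and Zwick [13] showed that rotations alone can do hardly better. Following a suggestion in [5], Matuura and Matsui [9] leave the vectors in place and skew the distribution of the hyperplane towards $v_0$. They show how to do this consistently in all dimensions, and they evaluate the ratio numerically as 0.935. The threshold rounding of Lewin, Livnat and Zwick [8] has ratio $\beta=0.94016\ldots$. By the work of Austrin [1] and of Brakensiek, Huang and Zwick [3], this is optimal under the Unique Games Conjecture.

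Rotations and thresholds use the exact inner products with $v_0$. The hyperplane of [9], by contrast, carries less than 0.2 nats of information about $v_0$ in every dimension. We call this information the *skew* and define it for all rounding schemes. A scheme that draws $N$ partitions blindly and uses $v_0$ only to select one has skew at most $\log N$. Let $s(\alpha)$ be the least skew needed, as the dimension tends to infinity, to satisfy every clause with probability at least $\alpha$ times its SDP value.

In this paper we prove three results.

1. We give an explicit lower bound on $s(\alpha)$, which is exact for $\alpha_{GW}<\alpha\le0.89$. In this range a skewed hyperplane is optimal among all rounding schemes.
2. In large dimension, every distribution of hyperplanes has ratio below 0.939. So the method of [9] cannot reach $\beta$, and the ratio reported there is within 0.004 of its limit.
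3. As $\varepsilon\to0$, we have $s(\beta-\varepsilon)=\Theta(\log(1/\varepsilon))$. Moreover, in large dimension, $(1/\varepsilon)^{\Theta(1)}$ blindly drawn partitions are necessary and sufficient for this ratio.

No complexity assumption is used. The third result relies on the computer-assisted determination in [3] of the clauses on which threshold rounding is tight.

As related work, mutual information has been used to measure the communication needed to simulate quantum correlations. Roland and Szegedy [12] and Montina [10] obtain upper bounds in this way, the latter from the distribution proportional to $\cos\theta$. Montina, Pfaffhauser and Wolf [11] formulate the general minimization problem. There a correlation is prescribed exactly, whereas we impose an inequality for each clause. Our lower bounds use Borell's theorem [2] and Austrin's two clause types [1]. The tight clauses are also exploited in [6], for instances of bounded degree. We know of no earlier study of $s(\alpha)$, and of no earlier upper bound below $\beta$ for skewed hyperplanes.

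Section 2 defines rounding schemes and states the results we cite. Section 3 contains two lemmas. Sections 4, 5 and 6 prove the three results in order.

## 2 Semi-Definite Programming Relaxation and Rounding Schemes

Let $\boldsymbol S_n$ be the unit sphere of $\mathbb R^{n+1}$, where $n\ge2$. The relaxation assigns opposite vectors to opposite literals. For a clause with vectors $v_i,v_j$, put $b_i=v_0\cdot v_i$ (the *bias*), $b_j=v_0\cdot v_j$ and $b_{ij}=v_i\cdot v_j$. The configuration $(b_i,b_j,b_{ij})$ is *feasible* if it satisfies the constraints used in [5, 9]:
$$-1+|b_i+b_j|\le b_{ij}\le1-|b_i-b_j|.$$
Its value is $\mathrm{val}=(3+b_i+b_j-b_{ij})/4$.

A *partition* is a measurable map $X:\boldsymbol S_n\to\{\pm1\}$ with $X(-v)=-X(v)$. When a partition is defined by a sign, ties are broken by a fixed odd rule. A *rounding scheme* consists of a jointly measurable family of partitions $X_\omega$ and, for each $v_0$, a distribution of a label $\omega$ and an orientation $\chi\in\{\pm1\}$, depending measurably on $v_0$. It outputs $x_i=\chi X_\omega(v_i)$, where $+1$ means true. It is a *hyperplane scheme* if every $X_\omega$ has the form $\mathrm{sign}(r\cdot v)$.

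The scheme *achieves ratio* $\alpha$ if, for every $v_0$, it satisfies every feasible clause with probability $p\ge\alpha\cdot\mathrm{val}$. This is the criterion of [9]. Its *skew* is the mutual information $I(v_0;\omega)$, in nats, when $v_0$ is uniform on $\boldsymbol S_n$. Let $s_n(\alpha)$ be the infimum of the skew over all schemes achieving ratio $\alpha$, and put
$$s(\alpha)=\limsup_{n\to\infty}s_n(\alpha).$$

Write $a=(1+b_{ij})/2$, $S=\Pr[x_i=x_j]$ and $\eta_i=\mathrm Ex_i-\alpha b_i$. Then the *slack* of the clause is
$$H:=2(p-\alpha\cdot\mathrm{val})=2(1-\alpha)+\alpha a-S+\tfrac12(\eta_i+\eta_j).\tag{1}$$

Throughout, $Z$ is a standard normal variable with density $\phi$ and distribution function $\Phi$, and $\gamma$ is the standard Gaussian measure. The letters $c,C$ denote positive absolute constants that may change from line to line. Put
$$G=2\Phi-1,\qquad u_b=\frac b{\sqrt{1-b^2}},\qquad A(b)=\frac2\pi\arcsin b,\qquad\rho_b=-\frac{1-b}{1+b}.$$
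The signs of two standard normals with correlation $b$ have correlation $A(b)$. Hence $\mathrm E\,G(u_b|Z|)=A(b)$ and $\mathrm E\,G(u_bZ)^2=A(b^2)$. Also $\alpha_{GW}=\min_{0\le b<1}(1+A(b))/(1+b)$.

*Threshold rounding* with an odd function $T$ draws a standard Gaussian vector $g$ orthogonal to $v_0$. It gives a vector $v$ of bias $b\in(-1,1)$ the value $\mathrm{sign}(g\cdot v/\sqrt{1-b^2}+T(b))$. Then $S$ is a function $S(T_1,T_2,\rho)$ of the two thresholds and the correlation $\rho$ of the two normal variables. Its partial derivatives are
$$S_1=\phi(T_1)G(\xi),\qquad S_\rho=\frac{2\phi(T_1)\phi(\xi)}{\sqrt{1-\rho^2}},\qquad\text{where }\xi=\frac{T_2-\rho T_1}{\sqrt{1-\rho^2}}.\tag{2}$$
For $0<b<1$, the configurations $(b,b,2b-1)$ and $(-b,-b,2b-1)$ have $\rho=\rho_b$. With equal thresholds $T$ we get $\xi=T/\sqrt b$, and $\mathrm Ex_ix_j$ equals
$$\bar N_b(T):=2S(T,T,\rho_b)-1,\qquad\text{with}\qquad\bar N_b'(T)=4\phi(T)G(T/\sqrt b).\tag{3}$$

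We use the following known results.

**Fact 1** (Borell [2]). *Let $y,y'$ be $\rho$-correlated standard Gaussian vectors and let $f,f'$ be measurable $\pm1$-valued functions. Replace them by $\mathrm{sign}(y_1+T)$ and $\mathrm{sign}(y'_1+T')$ with the same means. Then $\mathrm Ef(y)f'(y')$ does not decrease if $\rho\ge0$, and does not increase if $\rho\le0$.*

**Fact 2** ([3], Theorem 3.2 and its proof). *There are constants $\beta\approx0.940166$ and $b^*\approx0.162478$ such that threshold rounding with $T_L(b)=G^{-1}(\beta b)$ gives $p\ge\beta\cdot\mathrm{val}$ on all feasible configurations. Equality holds exactly at $(b^*,b^*,2b^*-1)$ and $(-b^*,-b^*,2b^*-1)$.*

We also use the fact that $I(v_0;\omega)$ is at most the average relative entropy of the law of $\omega$ given $v_0$ with respect to any fixed distribution.

## 3 Skewed Hyperplanes and Gaussian Test Vectors

Let $P\ge0$ satisfy $\mathrm EP(|Z|)=1$. The *hyperplane with profile $P$* draws $r$ with density $P(|r\cdot v_0|)$ relative to $\gamma$, and uses $X(v)=\mathrm{sign}(r\cdot v)$ and $\chi=\mathrm{sign}(r\cdot v_0)$. This Gaussian description comes from Section 6 of [9], whose algorithm has $P(z)\propto z^{1/1.3}$. In every dimension the skew is at most $\mathrm E[P(|Z|)\log P(|Z|)]$, and a vector of bias $b$ is rounded with mean
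$$m(b)=\mathrm E[P(|Z|)G(u_b|Z|)].$$

**Lemma 1.** *Let $P$ be bounded and nondecreasing, and let $R>0$ have density $xe^{-x^2/2}$. Then*
$$m'(b)=\frac{2\,\mathrm EP(R\sqrt{1-b^2})}{\pi\sqrt{1-b^2}},$$
*and every clause satisfies $S\le m'(0)\arcsin\sqrt a$.*

*Proof.* For the first formula, differentiate under the integral and substitute $z=x\sqrt{1-b^2}$.

We have $x_i=x_j$ exactly when $r$ separates $v_i$ from $-v_j$. This event depends only on the line spanned by the projection of $r$ to a plane containing both vectors. Its $\gamma$-probability is $(2/\pi)\arcsin\sqrt a$.

Under $\gamma$, given the line, the coordinate of $r$ along it has density $|x|\phi(x)/\mathrm E|Z|$. The component orthogonal to the plane remains an independent Gaussian. So the conditional mean of $P(|r\cdot v_0|)$ is $\mathrm E[|Z|P(|Z'|)]/\mathrm E|Z|$ for some centered normal $Z'$ of variance at most 1. By monotonicity and the rearrangement inequality, this is at most
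$$\mathrm E[|Z|P(|Z|)]/\mathrm E|Z|=\mathrm EP(R)=\pi m'(0)/2.\qquad\square$$

Now consider an arbitrary scheme. Draw $z\sim\gamma$, run the scheme with $v_0=z/\|z\|$, and extend $X=X_\omega$ to be constant on rays. For $|b|<1$ define
$$f_b(y)=X(bz+\sqrt{1-b^2}\,y),\qquad F_b(z)=\int f_b\,d\gamma,\qquad M_b=\chi F_b(z).$$
For $0<b<1$ put $N_b=\mathrm E_{y,y'}f_b(y)f_b(y')$, where $y,y'$ are $\rho_b$-correlated. Thus $N_b=\sum_kw_k\rho_b^k$, where $w_k\ge0$ is the Hermite weight of $f_b$ in degree $k$ and $\sum_kw_k=1$.

Since $I(z;\omega)=I(v_0;\omega)$, the Donsker–Varadhan inequality [4] gives, for every bounded measurable $\Psi$,
$$\text{skew}\ \ge\ \mathrm E\,\Psi(\omega,z)-\log\sup_\omega\int e^{\Psi(\omega,z)}\,d\gamma(z).\tag{4}$$

**Lemma 2.** *Fix $b$ and let $n\to\infty$. Uniformly over all schemes achieving ratio $\alpha$,*
$$\mathrm E\,\frac{1+M_b}2\ge\alpha\,\frac{1+b}2-o(1)\qquad(|b|<1),\tag{5}$$
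$$\mathrm E\,\frac{3+2M_b-N_b}4\ge\alpha-o(1),\qquad\mathrm E\,\frac{3-2M_b-N_b}4\ge\alpha(1-b)-o(1)\qquad(0<b<1).\tag{6}$$

*Proof.* Let $v(y)$ be the normalization of $bz+\sqrt{1-b^2}\,y$. Its bias tends to $b$ in probability. The clause with $v_i=v_j=v(y)$ is always feasible, and it gives (5).

For (6), give $y,y'$ the correlation $\rho_b+\delta$ with a small $\delta>0$. The configuration of $v(y),v(y')$ tends in probability to $(b,b,2b-1+\delta(1-b^2))$, which is strictly feasible. Apply the guarantee to this clause and to the clause with both literals negated. By the Hermite expansion, the change of correlation alters $N_b$ by at most $\delta$ times a constant depending only on $b$. Let $n\to\infty$ and then $\delta\to0$. $\square$

## 4 Main Theorem

For $\alpha_{GW}<\alpha<1$, define
$$J(b,\lambda)=\lambda\big(\alpha(1+b)-1\big)-\log\mathrm E\,e^{\lambda G(u_b|Z|)},\qquad\Lambda(\alpha)=\sup_{0\le b<1,\ \lambda\ge0}J(b,\lambda).$$

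**Theorem 1.** *We have $s(\alpha)\ge\Lambda(\alpha)$. If $\alpha\le0.89$, then $s(\alpha)=\Lambda(\alpha)$. In that case the supremum is attained at some $(b_0,\lambda)$, and the hyperplane with profile*
$$P(z)\propto\exp\big(\lambda G(u_{b_0}z)\big)$$
*achieves ratio $\alpha$ with skew at most $\Lambda(\alpha)$ in every dimension.*

*Proof.* **Lower bound.** Fix $\omega$ and $0\le b<1$, and put $\bar F(z)=G(u_bz_1)$. Since $X_\omega$ is odd, it has mean zero. For real $t$, apply Fact 1 to $X_\omega$ and the set $\{F_b>t\}$. This gives a half-space $E$ of the same measure as that set with
$$\int(F_b-t)_+\,d\gamma\le\int_E(\bar F-t)\,d\gamma\le\int(\bar F-t)_+\,d\gamma.$$
Both $F_b$ and $\bar F$ have mean zero, so $\bar F$ dominates $F_b$ in the convex order. In particular,
$$\int e^{\lambda|F_b|}d\gamma\le\mathrm E\,e^{\lambda G(u_b|Z|)}.$$
By (5), $\mathrm E|F_b(z)|\ge\alpha(1+b)-1-o(1)$. So (4) with $\Psi=\lambda|F_b|$ shows that the skew is at least $J(b,\lambda)-o(1)$.

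**The maximizer.** From now on let $\alpha\le0.89$. The variable $Y=G(u_b|Z|)$ lies in $[0,1]$ and has variance $V(b)=A(b^2)-A(b)^2$. After tilting by $e^{\lambda Y}$, its variance is at least $e^{-\lambda}V(b)$. Integrating in $\lambda$ gives
$$\partial_\lambda J\le\Delta(b)-(1-e^{-\lambda})V(b),\qquad\text{where }\Delta(b)=0.89b-0.11-A(b).$$
The function $\Delta$ is concave on $[0,1]$ and negative outside $[0.48,0.86]$. It is below $0.015$ for $b\le0.6$ and below $0.02$ everywhere.

The derivative $V'$ has the sign of $b/\sqrt{1+b^2}-A(b)$, which is concave and vanishes at 0. So $V$ is unimodal. Moreover,
$$V(0.48)>0.046,\qquad V(0.6)>0.066,\qquad V(0.86)>0.09,\qquad1-e^{-0.45}>0.36.$$
Hence $J\le0$ for $b\notin[0.48,0.86]$, and $\partial_\lambda J<0$ for $\lambda\ge0.45$. Also $\Lambda(\alpha)>0$, because $\alpha>\alpha_{GW}$. So the supremum is attained at a stationary point with $0.48\le b_0\le0.86$ and $0<\lambda<0.45$. For the corresponding profile, stationarity says
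$$m(b_0)=\alpha(1+b_0)-1,\qquad m'(b_0)=\alpha.\tag{7}$$
The first equation gives $\mathrm E[P\log P]=\Lambda(\alpha)$. It remains to prove that the ratio is $\alpha$.

**Properties of the profile.** The function $P$ is increasing, and convexity of the exponential gives
$$P(0)\ge\big(1+A(0.86)(e^{0.45}-1)\big)^{-1}>0.72.$$
Since $z(\log P)'(z)\le2\lambda\phi(1)<1/4$, the function $P(z)/z^{1/4}$ is decreasing. By Lemma 1, $(1-b^2)^{3/8}m'(b)$ is therefore increasing on $[0,1)$. Put $k=m'(0)$. Then $m$ is odd and convex on $[0,1]$, it satisfies $m'\ge k$, and
$$k(b+b^3/8)\le m(b)\le k\arcsin b\qquad(0\le b\le1).$$
We have $0.89b-0.11\le0.7(b+b^3/8)$ on $[0,1]$. So (7) implies $k\le0.7$.

Put $\eta(b)=m(b)-\alpha b$. On $[0,1]$ this function is convex, has end values $0$ and $1-\alpha$, and has minimum $\alpha-1$ by (7). Also $0.7\arcsin b\le0.86b$ on $[0,7/8]$. Therefore
$$|\eta|\le1-\alpha\ \text{ on }[-1,1],\qquad\eta\ge0\ \text{ on }[-7/8,0].\tag{8}$$

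**The clauses.** Take a feasible configuration with $b_i\ge b_j$, and put
$$q=\frac{1-b_i+b_j-b_{ij}}4,\qquad q_0=\frac{1-b_i-b_j+b_{ij}}4,\qquad q_1=\frac{1+b_i+b_j+b_{ij}}4.$$
These numbers are nonnegative, and
$$\mathrm{val}=\frac{1+b_i}2+q,\qquad q\le\min\Big(\frac{1-b_i}2,\frac{1+b_j}2\Big),\qquad a=q_0+q_1\le1-2q.\tag{9}$$

*Case 1: $q\le1/16$.* Let $B(x)=A(\sqrt x)$. A uniform hyperplane gives $(x_i,x_j)=(-1,1)$ with probability
$$\tfrac12\big[B(q+q_0)+B(q+q_1)-B(q_0+q_1)\big].$$
We claim that the bracket is at least $B(q)$. This is clear if $q_1\le q$. Otherwise $[q_0+q,q_0+q_1]\subset[q,1-q]$. Since $B'$ is convex and symmetric about $1/2$, we get $B(q_0+q_1)-B(q_0+q)\le B(q_1)-B(q)$, and the claim follows.

The probability is thus at least $\sqrt q/\pi\ge4q/\pi$. Under the profile $P$ it is at least $0.72\cdot4q/\pi\ge\alpha q$. By (8), $\Pr[x_i=1]\ge\alpha(1+b_i)/2$. Adding the two bounds gives $p\ge\alpha\cdot\mathrm{val}$.

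In the remaining cases $q>1/16$, so $|b_i|,|b_j|,a\le7/8$ by (9). We use (1) and the bound $S\le k\arcsin\sqrt a$.

*Case 2: $a\ge1/2$.* By (8), $H\ge0.11+0.89a-0.7\arcsin\sqrt a$. The right side is concave on $[1/2,7/8]$ and positive at both ends.

*Case 3: $a<1/2$ and $b_i+b_j\ge0$.* Here $m(b_i)+m(b_j)\ge k(b_i+b_j)$, and feasibility gives $b_i+b_j\le2a$. So $(\eta_i+\eta_j)/2\ge(k-\alpha)a$. Since $\arcsin\sqrt a-a$ is increasing,
$$H\ge2(1-\alpha)-k(\arcsin\sqrt a-a)\ge0.22-0.7(\pi/4-1/2)>0.$$

*Case 4: $a<1/2$ and $b_i+b_j<0$.* Here $b_j<0$, so (8) gives $\eta_j\ge0$ and $H\ge\frac32(1-\alpha)+\alpha a-S$. The function $\arcsin\sqrt a$ is concave on $[0,1/2]$, and its tangent at $1/4$ gives $S\le0.165+0.81a$. Hence $H\ge0$. $\square$

## 5 Limit of Hyperplane Separation

We combine Austrin's two clause types with a clause whose two vectors coincide and have bias $-4/5$. The first two favor a nearly constant amount of skewing. The third is rarely satisfied unless the hyperplane sometimes passes close to $v_0$.

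**Theorem 2.** *For all sufficiently large $n$, no hyperplane scheme on $\boldsymbol S_n$ achieves ratio $0.939$.*

*Proof.* Let $b=4/25$. Add the inequalities (6) with weights $3/4$ and $1/4$, and add (5) at bias $-4/5$ with weight $0.054$. This gives
$$\mathrm EW\ge0.9654\,\alpha-o(1),\qquad\text{where }W=\frac{3+M_b-N_b}4+0.027(1+M_{-4/5}).$$
Let $X=\mathrm{sign}(r\cdot v)$ with $\|r\|=1$. Put $T=u_b\,\chi\,(r\cdot z)$ and $\kappa=u_{4/5}/u_b=\sqrt{609}/3$. Then $W$ depends only on $T$:
$$W(T)=\frac{3+G(T)-\bar N_b(T)}4+0.027\big(1-G(\kappa T)\big).$$
We have $W(0)=(3+A(21/29))/4+0.027<0.90589$. By (3),
$$W'(T)=\phi(T)\,h(T/0.4),\qquad h(x)=\tfrac12-G(x)-0.054\,\kappa\,e^{-16x^2/3}.$$
As $0.054\kappa<0.445$, we have $h>0$ for $x\le0$. As $G(0.7)>1/2$, we have $h<0$ for $x\ge0.7$. Direct evaluation gives the following upper bounds.

| $x$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 |
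|---|---|---|---|---|---|---|---|---|
| $h(x)\le$ | 0.056 | 0 | −0.017 | −0.010 | 0.001 | 0.001 | −0.016 | −0.048 |

For $x\ge0$ we have $h''\ge-0.445\cdot(64/3)e^{-3/2}>-2.2$. So on any part of an interval of the table, the integral of $h$ exceeds that of the linear interpolant by at most $2.2\cdot0.1^3/12<0.0002$. It follows that
$$\int_0^xh\le\begin{cases}0.0028+3\cdot0.0002&(0\le x\le0.3),\\0.0010+7\cdot0.0002&(0.3\le x\le0.7).\end{cases}$$
Thus $\int_0^xh\le0.0034$ for all $x\ge0$. Since $\phi$ decreases on $[0,\infty)$, integration by parts gives
$$\sup_TW(T)\le W(0)+0.4\,\phi(0)\cdot0.0034<0.90644.$$
But $0.9654\cdot0.939>0.9065$. $\square$

The theorem covers every skewed distribution considered in [9], whether or not it is a sum of powers of $\cos\theta$.

## 6 Approaching the Optimal Ratio

In this section slacks are taken with $\alpha=\beta$.

The scheme we construct shifts a skewed hyperplane by an offset that depends on a noisy estimate of the bias. The noise does almost no harm where the offset is locally constant. We therefore first build a threshold rounding for which $\sqrt{1-b^2}\,T(b)$ is affine near $\pm b^*$. Taking the tangent line would make the slack negative, so we randomize its slope.

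Write $b=\tanh(\sigma^*+\theta)$, where $\tanh\sigma^*=b^*$. Let $T^*,T',T''$ be the value and the first two $\theta$-derivatives of $T_L$ at $\theta=0$. The *affine rule* chooses one of the two functions
$$T_\pm=T^*\cosh\theta+(T'\pm1)\sinh\theta$$
by a fair coin, uses it for all positive biases, and extends it oddly. For $b>0$ we have $\sqrt{1-b^2}\,T_\pm=t_\pm b+c_\pm$ with constants $t_\pm,c_\pm$.

Near $(b^*,b^*,2b^*-1)$ we use the coordinates $(\theta_i,\theta_j,\rho)$. Feasibility reads $\rho\ge-\exp(-2\sigma^*-\theta_i-\theta_j)$. We call the set where equality holds the *face*. On the face, $a=(b_i+b_j)/2$. Negating both literals only changes the sign of $\eta_i+\eta_j$ in (1), so the same coordinates serve for the other tight configuration.

**Lemma 3.** *On the face, near either tight configuration, both $T_L$ and the affine rule have slack $H\ge c(\theta_i^2+\theta_j^2)$.*

*Proof.* By Fact 2, the slack of $T_L$ and its gradient along the face vanish at the origin. The affine rule has the same value $T^*$ and the same mean slope $T'$, so the same holds for it. Both slacks are symmetric in $\theta_i,\theta_j$. It therefore suffices to show that the coefficient of $\theta^2$ is positive along $(\theta,\theta)$ and along $(\theta,-\theta)$.

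Put $b=b^*$, $\xi=T^*/\sqrt b$ and $K=\phi(T^*)\phi(\xi)$. To four decimal places,
$$T^*=0.1926,\quad\xi=0.4779,\quad\phi(T^*)=0.3916,\quad\phi(\xi)=0.3559,\quad G(\xi)=0.3673,$$
$$T'=\frac{\beta(1-b^2)}{2\phi(T^*)}=1.1687,\qquad T''=T'(T^*T'-2b)=-0.1167.$$
From (2) we get $S_1=\phi(T^*)G(\xi)=0.1438$ and
$$S_{11}+S_{12}=-T^*S_1+2K/\sqrt b=0.6638,\qquad S_{11}-S_{12}=-T^*S_1-2K\sqrt b=-0.1401.$$

Consider $T_L$, for which $\eta=0$. Along $(\theta,-\theta)$ the correlation $\rho$ is constant, and the coefficient is
$$h_-=-\beta b(1-b^2)-(S_{11}-S_{12})T'^2-S_1T''>0.058.$$
Along $(\theta,\theta)$, let a dot denote differentiation in the common bias. Then (2) gives $\dot S=\beta G(\xi)+2K/(\sqrt b(1+b))$. Using $\dot T=\beta/(2\phi(T^*))=1.2004$ and $\dot\xi=\dot T/\sqrt b-\xi/(2b)=1.5073$, the coefficient is
$$h_+=\frac{(1-b^2)^2}2\left[\frac{2K}{\sqrt b(1+b)}\Big(T^*\dot T+\xi\dot\xi+\frac1{2b}+\frac1{1+b}\Big)-2\beta\phi(\xi)\dot\xi\right]>0.89.$$

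In the affine rule the slope has variance 1, and the second derivative is $T^*$ instead of $T''$. Along $(\theta,\pm\theta)$, this adds $S_{11}\pm S_{12}+S_1(T^*-T'')$ to the coefficient of $S$. It also gives $\eta=-\phi(T^*)T''\theta^2+O(|\theta|^3)$. Now $S_1(T^*-T'')<0.045$ and $|\phi(T^*)T''|<0.046$. So for either sign of $\eta$, the two coefficients of $H$ are at least
$$0.89-0.664-0.091>0\qquad\text{and}\qquad0.058+0.14-0.091>0.\qquad\square$$

Next we join the two rules. For a small $\delta>0$, draw $\ell\in[\delta^2,\delta]$ with $\log\ell$ uniform. For $b\ge0$, the *mixed rule* uses the affine rule if $|\theta|\le\ell$ and $T_L$ otherwise. It is extended oddly. Call a bias $b$ *critical* if the coordinate $\theta$ of $|b|$ satisfies $|\theta|\le\delta^2/2$.

**Lemma 4.** *There is a constant $\delta>0$ for which the mixed rule has the following properties. On feasible configurations with $|b_i|,|b_j|\le0.99$ it has $H\ge0$, and $H\ge c$ unless both biases are critical. It makes a vector of bias $b\in(-1,1)$ true with probability within $0.005$ of $(1+\beta b)/2$.*

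*Proof.* At the tight configurations, (1) and (2) give
$$\partial_\rho H=\beta(1-b^{*2})/2-K(1+b^*)/\sqrt{b^*}>0.05.$$
All thresholds are $T^*+O(|\theta|)$. So $H$ increases with $\rho$ in neighborhoods of these configurations that do not depend on $\delta$. In these neighborhoods it suffices to consider the face.

Let $|\theta_i|\le|\theta_j|$ and condition on $\ell$. Lemma 3 applies unless $|\theta_i|\le\ell<|\theta_j|$. In that event only the threshold of $v_i$ differs from $T_L$. The difference is $O(|\theta_i|)$ and has mean $O(\theta_i^2)$, so the slack differs from that of $T_L$ by $O(\theta_i^2)$.

For $\theta_i\ne0$, the event has probability at most $\log|\theta_j/\theta_i|/\log(1/\delta)$, and $\theta_i^2\log|\theta_j/\theta_i|\le\theta_j^2$. Hence
$$H\ge\Big(c-\frac C{\log(1/\delta)}\Big)(\theta_i^2+\theta_j^2).$$

Outside these neighborhoods, the slack of $T_L$ is bounded away from zero by Fact 2 and compactness. The mixed rule changes every probability by $O(\delta)$. So a small enough $\delta$ gives all the claims. $\square$

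**Theorem 3.** *There is a constant $C$ such that, for all sufficiently small $\varepsilon>0$,*
$$\tfrac12\log(1/\varepsilon)-C\ \le\ s(\beta-\varepsilon)\ \le\ C\log(1/\varepsilon).$$
*The upper bound holds in every dimension.*

*Proof.* **Upper bound.** Fix $\delta$ as in Lemma 4 and draw a function $T$ by the mixed rule. Let $t=t_\pm$ be its slope, and put
$$\tau(b)=\sqrt{1-b^2}\,T(b)-tb.$$
This odd function is constant on each of the two windows where the affine rule is used. Draw the following independently:

- a standard Gaussian $g$ orthogonal to $v_0$, and a standard Gaussian $g'$ in $\mathbb R^{n+1}$;
- a number $\nu$ uniform on $[-\varepsilon^2,\varepsilon^2]$;
- a sign $\zeta$ with mean $\beta$.

Put $r=g+(t+\nu)v_0$ and $r'=g'+Lv_0$, where $L^2=C_0\log(1/\varepsilon)$ for a large constant $C_0$. For $v\in\boldsymbol S_n$ let $\hat b=r'\cdot v/L$. Take $\chi=1$ and
$$X(v)=\begin{cases}\mathrm{sign}\big(r\cdot v+\tau(\hat b)\big)&(|\hat b|\le0.995),\\ \zeta\,\mathrm{sign}(\hat b)&(\text{otherwise}).\end{cases}$$
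The label is $\omega=(T,\zeta,r,r')$. Let $Q$ be the distribution of labels in which $r,r'$ are replaced by independent standard Gaussians. Comparison with $Q$ bounds the skew by $2\log(1/\varepsilon)+L^2/2+O(1)$.

Let $v$ have bias $b$, so that $\hat b$ is normal with mean $b$ and variance $L^{-2}$. The mixed rule would give $v$ the value $\mathrm{sign}(g\cdot v+tb+\tau(b))$. The argument in the first branch differs from this one by $\nu b+\tau(\hat b)-\tau(b)$, which is independent of $g$.

For $|b|\le0.999$, the variable $g\cdot v$ has bounded density. On the same interval $\tau$ is Lipschitz, apart from four bounded jumps whose locations have bounded density. So the probability that the first branch is used and disagrees with the mixed rule is $O(\varepsilon^2+1/L)$. If $b$ is critical, then $\tau(\hat b)=\tau(b)$ except with probability $O(e^{-cL^2})$. In that case the total probability of disagreement is $O(\varepsilon^2)$.

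For $|b|\le0.99$, the second branch has probability $O(e^{-cL^2})$. Lemma 4 therefore gives $p\ge\beta\cdot\mathrm{val}$ when $|b_i|,|b_j|\le0.99$ and the biases are not both critical. If both are critical, it gives $p\ge\beta\cdot\mathrm{val}-O(\varepsilon^2)$. This is enough, because then $\mathrm{val}\ge0.4$ by (9).

Finally, suppose that some bias exceeds $0.99$ in absolute value. Up to an event of probability $o(1)$ as $\varepsilon\to0$, a vector with $|b|>0.99$ receives either its value under the mixed rule or $\zeta\,\mathrm{sign}(b)$. The choice between these is independent of both. So every vector, whatever its bias, is true with probability at least $(1+\beta b)/2-0.01$. For $b_i\ge b_j$ this gives
$$p\ge\beta(1+b_i)/2+0.019.\tag{10}$$
By (9), $\mathrm{val}\le(1+b_i)/2+0.005$. Hence $p\ge\beta\cdot\mathrm{val}$.

**Lower bound.** Take any scheme achieving ratio $\beta-\varepsilon$. Put $b=b^*$, $M^*=\beta b$, $N^*=\bar N_b(T^*)$ and $\xi=T^*/\sqrt b$, and define
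$$D=\tfrac14\big[N_b-N^*-2G(\xi)(M_b-M^*)\big].$$
Add the inequalities (6) with weights $(1+G(\xi))/2$ and $(1-G(\xi))/2$. Since $T_L$ is tight on both clauses, we obtain $\mathrm ED\le\varepsilon+o(1)$.

By Fact 1, $N_b\ge\bar N_b(G^{-1}(M_b))$. By (3), the function $\bar N_b\circ G^{-1}$ has derivative $2G(G^{-1}(M)/\sqrt b)$ at $M$. It is therefore strictly convex, and at $M^*$ it has slope $2G(\xi)$ and positive second derivative. Hence
$$D\ge c(M_b-M^*)^2.$$

Suppose that $D\le d$, where $d$ is below a small constant. Then
$$\big||F_b(z)|-M^*\big|\le C\sqrt d.$$
Also $N_b\le-0.45$, because $N^*=3+2\beta b-4\beta<-0.455$. On the other hand, $N_b\ge-|\rho_b|w_1-|\rho_b|^3$ and $|\rho_b|<0.721$. So $w_1\ge0.1$, and
$$\|\nabla F_b(z)\|^2=u_b^2w_1\ge c.$$

For fixed $\omega$, the standard integration by parts shows that these two conditions rarely hold together. Let $\psi(0)=0$, and let $\psi'$ be the indicator of $\{x:||x|-M^*|\le C\sqrt d\}$. Let $\mathcal L$ be the Ornstein–Uhlenbeck operator that multiplies the Hermite component of degree $k$ by $k$. Then $\|\mathcal LF_b\|_2\le\max_kkb^k\le1$, and
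$$\int\psi'(F_b)\|\nabla F_b\|^2d\gamma=\int\psi(F_b)\,\mathcal LF_b\,d\gamma\le\|\psi\|_\infty\le2C\sqrt d.$$

Let $D_0(\omega,z)\ge0$ be the minimum of $D$ over the two orientations. We have shown that $\gamma\{z:D_0\le d\}\le C\sqrt d$ for every $\omega$ and all small $d$. After enlarging $C$, this holds for all $d>0$. Thus
$$\int e^{-D_0/\varepsilon}d\gamma=\int_0^\infty e^{-x}\gamma\{D_0\le\varepsilon x\}\,dx\le C\sqrt\varepsilon.$$
Now (4) with $\Psi=-D_0/\varepsilon$ shows that the skew is at least $-1-\log(C\sqrt\varepsilon)-o(1)$ as $n\to\infty$. $\square$

An *$N$-trial scheme* draws $N$ partitions independently of $v_0$, and uses $v_0$ only to select one of them and its orientation.

**Corollary 1.** *For sufficiently small $\varepsilon$, some $N$-trial scheme with $N\le\varepsilon^{-C}$ achieves ratio $\beta-\varepsilon$ in every dimension. In sufficiently large dimension, every $N$-trial scheme achieving this ratio has $N\ge c\,\varepsilon^{-1/2}$.*

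*Proof.* An $N$-trial scheme has skew at most $\log N$, which gives the second claim.

In the construction above, the density of $\omega$ relative to $Q$ is $O(\varepsilon^{-2})\exp(L\,r'\cdot v_0-L^2/2)$. This is at most $\varepsilon^{-C}$ unless $g'\cdot v_0>L$, an event of probability at most $\varepsilon^2$. So rejection sampling from $\lceil\varepsilon^{-C-1}\rceil$ independent draws of $Q$ reproduces the scheme up to total variation $O(\varepsilon^2)$. Inequality (10) holds for every clause, so the ratio drops by $O(\varepsilon^2)$. Apply this with $\varepsilon/2$ in place of $\varepsilon$. $\square$

An algorithm can skip the selection, evaluate all $2N$ assignments and keep the best. It then reaches $\beta-\varepsilon$ in expectation without reading $v_0$.

## 7 Conclusion

We measured the dependence of a MAX 2SAT rounding scheme on $v_0$ and compared it with the clause-by-clause ratio in large dimension. Up to the ratio 0.89, a skewed hyperplane uses this dependence optimally. Hyperplanes fall short of 0.939, while other schemes approach $\beta$ with a gap that is exponentially small in the skew, and no scheme does so faster than exponentially.

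We have not determined $s(\alpha)$ exactly for $0.89<\alpha<\beta$, nor the leading constant in Theorem 3. The exact limit of hyperplane separation also remains open. It lies between the numerical value 0.935 of [9] and our bound 0.939.
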